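# Independent Branching of Logarithmic Depth for Kuhn Triangulations in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The logarithmic formulation of Vielma and Nemhauser for piecewise linear functions on the Union Jack triangulation of $[0,w]^n$ uses $n\lceil\log_2 w\rceil+n(n-1)/2$ binary variables. This is logarithmic in the number $T=w^nn!$ of simplices for fixed $n$, but not uniformly in $n$. We ask how deep an independent branching scheme must be when the dimension grows. We show that sorting networks and counting networks induce such schemes. For $n\ge3$, every triangulation that divides each unit cube around one of its main diagonals then has an ideal formulation with $O(\log T)$ binary variables and extra constraints, with an absolute constant and no additional continuous variables. For the Union Jack triangulation the quadratic term is reduced for every $n\ge4$. We also prove that every independent branching scheme for these triangulations has depth at least $\log_2T+(0.139-o(1))\,n\log_2n$ as $n\to\infty$. Consequently, the least depth is asymptotic to $\log_2T$ if and only if $\log w/\log n\to\infty$.

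## 1 Introduction

Convex combinations of breakpoints have been a standard model for piecewise linear functions at least since the work of Beale and Tomlin [4]. Consider a function that is linear on each simplex of a triangulation of $[0,w]^n$ with vertex set $J=\{0,\dots,w\}^n$. The combinatorial part of its model is the disjunctive constraint

$$\lambda\in\bigcup_{i\in I}Q(S_i),\tag{1}$$

where $\{S_i\}_{i\in I}$ are the vertex sets of the simplices, $\Delta^J:=\{\lambda\in\mathbb R^J_+:\sum_v\lambda_v=1\}$ and $Q(S):=\{\lambda\in\Delta^J:\lambda_v=0\ \ \forall v\notin S\}$.

Vielma and Nemhauser [20] formulate (1) through an *independent branching scheme*. A scheme of *depth* $d$ consists of $d$ *dichotomies* $(A_k,B_k)$, with $A_k,B_k\subseteq J$, such that

$$\bigcup_{i\in I}Q(S_i)=\bigcap_{k=1}^d\big(Q(J\setminus A_k)\cup Q(J\setminus B_k)\big).\tag{2}$$

It yields the formulation

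$$\lambda\in\Delta^J,\quad\sum_{v\in A_k}\lambda_v\le x_k,\quad\sum_{v\in B_k}\lambda_v\le1-x_k,\quad x_k\in\{0,1\}\quad\forall k\in\{1,\dots,d\},\tag{3}$$

with $d$ binary variables and $2d$ extra constraints. This formulation is *ideal*, meaning that its LP relaxation has integral extreme points [9,19]. As in [20], we do not count the $\lambda$ variables.

The Union Jack triangulation [17] has $T=w^nn!$ simplices, and the scheme given for it in [20] has depth

$$n\lceil\log_2w\rceil+n(n-1)/2.\tag{4}$$

The first term selects a unit cube. The second selects one of its $n!$ simplices by comparing every pair of coordinates. It is noted in [20] that (4) is asymptotic to $\log_2T$ for fixed $n$, but is of larger order for fixed $w$. This suggests the question of whether the loss is due to that construction or to independence itself. A permutation can be identified by about $n\log_2n$ adaptive comparisons, but the dichotomies in (2) must be fixed in advance.

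Later work addresses other aspects of (1). Huchette and Vielma [9,10] relate schemes to biclique covers and treat arbitrary grid triangulations of the plane. Dobrovoczki and Kis [5] give heuristics for general triangulations, and Qu and Lee [16] study the Cayley polytopes of staircase triangulations. Exactly $\lceil\log_2T\rceil$ binary variables suffice if every simplex receives its own copy of the multipliers [19]. We know of no earlier improvement on the quadratic term in (4), and of no lower bound for schemes on this triangulation that exceeds $\log_2T$ by a constant factor.

We show that the quadratic term can be replaced by $O(n\log n)$, but not by $(1+o(1))\log_2n!$. The upper bounds use sorting networks [1] and counting networks [2,13]. Goemans [7] and Kaibel and Pashkovich [12] used sorting networks to build extended formulations of convex hulls, with additional continuous variables for each comparator. Here the network is only evaluated at the grid points, to decide which $\lambda_v$ appear in each inequality of (3). The lower bound holds for arbitrary dichotomies. For the special case of sorting networks, a bound of the same type was proved by Kahale et al. [11].

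In Section 2 we describe the triangulations and relate their schemes to schemes for a single cube. Section 3 treats the Union Jack triangulation, and Section 4 extends the upper bound to the other triangulations. Section 5 contains the lower bound, and Section 6 lists some remaining questions.

## 2 Branching Schemes for Kuhn Triangulations

Let $n\ge2$, $w\ge1$ and $N:=\{1,\dots,n\}$. A *cell* is a unit cube with vertices in $J$, and a *diagonal* is a pair of opposite corners of a cell. The $n!$ shortest edge paths between the ends of a diagonal are the vertex sets of simplices that triangulate the cell [15].

**Definition 1 (Kuhn Triangulation)** A *Kuhn triangulation* of $[0,w]^n$ is a face-to-face triangulation that divides every cell in this way around one of its diagonals.

Such triangulations can be constructed as follows. Choose functions $h_i:\{0,\dots,w\}\to\mathbb Z_+$ with $|h_i(j+1)-h_i(j)|=1$, and let $h(v):=(h_i(v_i))_{i\in N}$. Then $h$ maps the corners of each cell bijectively onto a translate of $\{0,1\}^n$. Let $\mathcal K(h)$ be the triangulation whose simplices are the sets of corners mapped to maximal chains in the componentwise order. The choice $h_i(j)=j\bmod2$ gives the Union Jack triangulation, and $h_i(j)=j$ gives the Freudenthal triangulation.

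**Lemma 1** *For $n\ge3$, every Kuhn triangulation is of the form $\mathcal K(h)$.*

*Proof* Index the cells by their least corners, and let $\pm s(c)$, with $s(c)\in\{-1,1\}^n$, be the direction of the diagonal chosen in cell $c$. In a facet of this cell orthogonal to the unit vector $e^i$, exactly one pair of opposite corners is joined by an edge. Its direction is $\pm s(c)$ with entry $i$ deleted. Hence, up to a global sign, $s(c+e^i)$ is obtained from $s(c)$ by multiplying entry $i$ by some $\eta_i(c)\in\{-1,1\}$.

For $j\ne i$, compare the two routes from $c$ to $c+e^i+e^j$. Their multipliers agree up to a global sign. Both leave a third coordinate unchanged, so they agree exactly, and $\eta_i(c)=\eta_i(c+e^j)$. Thus $\eta_i(c)$ depends only on $c_i$. It follows that $s(c)=\pm(\sigma_1(c_1),\dots,\sigma_n(c_n))$ for some functions $\sigma_i$ with values $\pm1$. Take $h_i(0)=w$ and $h_i(j+1)=h_i(j)+\sigma_i(j)$. □

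Two vertices *conflict* if no simplex contains both. In $\mathcal K(h)$, vertices $u$ and $v$ conflict exactly when $\|u-v\|_\infty\ge2$ or when $h(u)$ and $h(v)$ are incomparable. A dichotomy $(A,B)$ *separates* two vertices if one lies in $A$ and the other in $B$. The next lemma is a case of the biclique cover characterization in [9].

**Lemma 2** *Dichotomies $\{(A_k,B_k)\}_{k=1}^d$ form a scheme for $\mathcal K(h)$ if and only if*

(a) *for each $k$, every vertex of $A_k$ conflicts with every vertex of $B_k$, and*

(b) *every conflicting pair is separated by some dichotomy.*

*Proof* Identity (2) says that a set of vertices lies in a simplex if and only if, for each $k$, it misses $A_k$ or $B_k$. Applying this to sets with at most two elements gives (a) and (b). Conversely, (a) and (b) say that the latter condition holds exactly for the sets without conflicts. Such a set lies in a cell and is mapped by $h$ to a chain, so it lies in a simplex. □

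Let $D(h)$ be the least depth of a scheme for $\mathcal K(h)$, and let $\beta(n)$ be its value for $w=1$, with $\beta(1):=0$. Thus $\beta(n)$ is the least number of dichotomies of $\{0,1\}^n$ that satisfy Lemma 2 when conflict means incomparability. Pairs of families satisfying (a) in this setting are called cross-Sperner [6].

The SOS2 scheme of [20] has $\lceil\log_2w\rceil$ dichotomies on $\{0,\dots,w\}$, which together separate exactly the pairs at distance at least two. Applying it to each coordinate gives $n\lceil\log_2w\rceil$ *cell selecting* dichotomies. They satisfy (a) and separate all pairs with $\|u-v\|_\infty\ge2$.

The following counting argument gives our first lower bounds.

**Lemma 3** *Fix a scheme, and let $Z_1,\dots,Z_m$ be sets without conflicts such that the union of any two contains a conflict. Then some $Z_j$ meets $A_k\cup B_k$ for at least $\log_2m$ indices $k$. None of these dichotomies separates two vertices that conflict with no member of $Z_j$.*

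*Proof* Associate with $Z_j$ the subcube of $\{0,1\}^d$ in which $x_k=1$ if $Z_j$ meets $A_k$, and $x_k=0$ if $Z_j$ meets $B_k$. These subcubes are well defined by (a) and pairwise disjoint by (b). One of them therefore has codimension at least $\log_2m$. For the last claim, if $u\in Z_j\cap A_k$, then every vertex of $B_k$ conflicts with $u$, and symmetrically. □

**Theorem 1** *For every $h$ we have $D(h)\ge n\log_2w+\beta(n)$. For the Union Jack triangulation $D(h)\le n\lceil\log_2w\rceil+\beta(n)$, with equality when $w$ is a power of two. Furthermore,*

$$\beta(n)\ge\beta(n-1)+\lceil\log_2n\rceil.\tag{5}$$

*Proof* Apply Lemma 3 to the $w^n$ diagonals chosen in the cells. The ends of such a diagonal conflict with no corner of its cell. Hence there is a cell in which at least $n\log_2w$ dichotomies separate no pair. The remaining dichotomies restrict to a scheme for that cell, so there are at least $\beta(n)$ of them.

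For the Union Jack triangulation $h$ takes values in $\{0,1\}^n$. Take an optimal scheme $\{(A_k,B_k)\}$ for $\{0,1\}^n$ and add the dichotomies $(h^{-1}(A_k),h^{-1}(B_k))$ to the cell selecting ones. The result satisfies Lemma 2.

For (5), apply Lemma 3 to the singletons $\{e^1\},\dots,\{e^n\}$ in $\{0,1\}^n$. The vectors $y\ge e^j$ do not conflict with $e^j$, and they form a copy of $\{0,1\}^{n-1}$. □

Inequality (5) is the analog for schemes of a bound of Van Voorhis [18] for sorting networks. It gives $\beta(n)\ge\log_2n!$ and hence $D(h)\ge\log_2T$.

## 3 Modeling the Union Jack Triangulation with Sorting Networks

A *comparator* $(p,q)$ acts on a vector $y$ by replacing $(y_p,y_q)$ with $(\min\{y_p,y_q\},\max\{y_p,y_q\})$. A *sorting network* is a sequence of comparators $(p_k,q_k)_{k=1}^r$ that sorts every input. We write $y^k$ for the vector obtained from $y$ after the first $k$ comparators.

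The scheme in [20] compares coordinates of the input. We compare the intermediate values of a network instead.

**Theorem 2** *For any sorting network with $n$ inputs and $r$ comparators, the dichotomies*

$$A_k=\{y:y^{k-1}_{p_k}=1,\ y^{k-1}_{q_k}=0\},\qquad B_k=\{y:y^{k-1}_{p_k}=0,\ y^{k-1}_{q_k}=1\}\tag{6}$$

*for $k\in\{1,\dots,r\}$ form a scheme for $\{0,1\}^n$. Hence $\beta(n)\le r$, and the Union Jack triangulation has a scheme of depth $n\lceil\log_2w\rceil+r$.*

*Proof* The map $y\mapsto y^{k-1}$ preserves the componentwise order. The image of a member of $A_k$ is incomparable with the image of a member of $B_k$, which proves (a).

Now suppose that no dichotomy separates $y$ and $\bar y$. If one of them lies in $A_k$, then neither lies in $B_k$, and comparator $k$ acts on both current vectors as the transposition of $p_k$ and $q_k$. Otherwise it acts on both as the identity. Thus $y^r$ and $\bar y^r$ are obtained from $y$ and $\bar y$ by the same permutation of coordinates. Sorted binary vectors are comparable, so $y$ and $\bar y$ are comparable. This proves (b), and the last claim follows from Theorem 1. □

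The smallest case in which Theorem 2 improves on (4) is the following.

*Example 1* For $n=4$, the network $(1,2),(3,4),(1,3),(2,4),(2,3)$ gives the dichotomies below, where $*$ denotes an arbitrary bit.

| $k$ | $A_k$ | $B_k$ |
|---|---|---|
| 1 | $10{*}{*}$ | $01{*}{*}$ |
| 2 | ${*}{*}10$ | ${*}{*}01$ |
| 3 | $1100,\ 1101,\ 1110$ | $0011,\ 0111,\ 1011$ |
| 4 | $1000,\ 0100,\ 1100$ | $0010,\ 0001,\ 0011$ |
| 5 | $1010,\ 1001,\ 0110,\ 0101$ | $1100,\ 0011$ |

Reading each string as the parity vector of a vertex gives five simplex selecting variables instead of six. By Theorem 1, the resulting depth $4\log_2w+5$ is optimal when $w$ is a power of two.

Appending one input to a network with $n-1$ inputs costs at most $n-1$ comparators, so the improvement persists for every $n\ge4$. Table 1 uses the networks listed in [14, Section 5.3.4].

| $n$ | 3 | 4 | 5 | 6 | 8 | 12 | 16 |
|---|---|---|---|---|---|---|---|
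| Scheme of [20] | 3 | 6 | 10 | 15 | 28 | 66 | 120 |
| Theorem 2 | 3 | 5 | 9 | 12 | 19 | 39 | 60 |
| Lower bound (5) | 3 | 5 | 8 | 11 | 17 | 33 | 49 |
| $\lceil\log_2n!\rceil$ | 3 | 5 | 7 | 10 | 16 | 29 | 45 |

**Table 1** Binary variables used to select a simplex within a cell.

For general $n$, Batcher's networks [3] have $O(n\log^2n)$ comparators with a small constant. Ajtai, Komlós and Szemerédi [1] proved that $O(n\log n)$ comparators suffice, with a large constant. Hence $\beta(n)=\Theta(n\log n)$.

## 4 Extension of the Model to All Kuhn Triangulations

For general $h$, the parities of $h(u)$ and $h(v)$ can be incomparable even though $u$ and $v$ lie in a common simplex. We therefore replace comparators by operations suited to arbitrary integers.

A *balancer* $(p,q)$ replaces $(y_p,y_q)$ with

$$\big(\lceil(y_p+y_q)/2\rceil,\ \lfloor(y_p+y_q)/2\rfloor\big).$$

A *counting network* of width $m$ is a sequence of balancers whose output $\hat y$, for every input in $\mathbb Z^m_+$, satisfies $0\le\hat y_i-\hat y_j\le1$ for all $i<j$, after a fixed renumbering of the outputs. Any two such outputs are comparable.

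Aspnes, Herlihy and Shavit [2] introduced these networks. For $m$ a power of two, they constructed one with $m\log_2m\,(1+\log_2m)/4$ balancers. Klugerman and Plaxton [13] proved that for such $m$ there is a counting network with $O(\log m)$ layers of disjoint balancers, and hence with $O(m\log m)$ balancers.

**Theorem 3** *If there is a counting network of width $m\ge n$ with $r$ balancers, then $D(h)\le n\lceil\log_2w\rceil+2r$ for every $h$. In particular, $D(h)\le n\lceil\log_2w\rceil+O(n\log n)$.*

*Proof* For $v\in J$, let $y^0(v)$ be $h(v)$ followed by $m-n$ zeros, and let $y^k(v)$ be its image after $k$ balancers. If balancer $k$ is $(p,q)$, put $\delta_k(v):=y^{k-1}_p(v)-y^{k-1}_q(v)$. To the cell selecting dichotomies we add, for $k\in\{1,\dots,r\}$ and $\rho\in\{0,1\}$,

$$A_{k,\rho}=\{v:\delta_k(v)\equiv\rho\ (\mathrm{mod}\ 4)\},\qquad B_{k,\rho}=\{v:\delta_k(v)\equiv\rho+2\ (\mathrm{mod}\ 4)\}.\tag{7}$$

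Balancers preserve the componentwise order and commute with adding the all-ones vector $\mathbf 1$. Suppose that $u$ and $v$ lie in a common simplex. After exchanging them if necessary, $y^0(u)\le y^0(v)\le y^0(u)+\mathbf 1$, and these inequalities persist through the network. Hence $|\delta_k(u)-\delta_k(v)|\le1$ for all $k$, and (7) does not separate $u$ and $v$. This proves (a).

For (b), it remains to consider conflicting $u,v$ with $\|u-v\|_\infty\le1$. Let $\zeta^k:=y^k(u)-y^k(v)$. The same two properties give $-\mathbf 1\le\zeta^k\le\mathbf 1$ for all $k$. The vector $\zeta^0$ has both a positive and a negative entry. The vector $\zeta^r$ does not, because the outputs are comparable. Let $k$ be the first index for which $\zeta^k$ lacks one of the two signs, and let balancer $k$ be $(p,q)$.

If $\zeta^{k-1}_p$ and $\zeta^{k-1}_q$ were both nonnegative, then $\zeta^k_p$ and $\zeta^k_q$ would be nonnegative with the same sum, and no sign would disappear. The same holds if both were nonpositive. Thus one of them is $1$ and the other is $-1$. This gives $\delta_k(u)-\delta_k(v)=\pm2$, so (7) separates $u$ and $v$ for one value of $\rho$.

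The last claim follows from [13], with $m$ the least power of two that is at least $n$. □

## 5 A Lower Bound on the Depth of Independent Branching

A scheme need not come from a network, and one might hope that this freedom allows depth $(1+o(1))\log_2n!$ on the cube. The following theorem rules this out.

**Theorem 4** *As $n\to\infty$,*

$$\beta(n)\ge(1-o(1))\,\frac{n\ln n}{\frac32\ln\frac32}=(1.1396\ldots-o(1))\,n\log_2n.$$

By Theorem 2, this contains the bound $(1.12-o(1))\,n\log_2n$ of [11] on the size of sorting networks.

We assign weights to the incomparable pairs so that the total is about $n\ln n$, while one dichotomy separates a weight of at most about $\frac32\ln\frac32$. The weights are inversely proportional to a distance along a random chain. Similar weights were used by Høyer, Neerbek and Shi [8] for quantum sorting.

We identify $\{0,1\}^n$ with the subsets of $N$ and fix $\varepsilon\in(0,1)$. Let $z_1,\dots,z_n$ be independent exponential random variables with mean one. Element $i$ *arrives* at time $z_i$, and the sets $C_t:=\{i:z_i\le t\}$ form a random maximal chain. Let

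$$\Omega:=\{(t,t'):\varepsilon\le t<t'\le t+\varepsilon^2\}.$$

The *weight* of an ordered pair $(U,V)$ of incomparable sets is

$$\sum_{i\in N}\iint_\Omega\mathbb P\big(i\notin C_{t'},\ C_t\cup\{i\}=U,\ C_{t'}=V\big)\,\frac{dt\,dt'}{t'-t}.\tag{8}$$

**Lemma 4** *For fixed $\varepsilon$, the total weight is at least $(e^{-\varepsilon}-o(1))\,n\ln n$.*

*Proof* If $i\notin C_{t'}$, then $C_t\cup\{i\}$ and $C_{t'}$ are incomparable exactly when some element arrives in $(t,t']$. The total weight is therefore

$$n\iint_\Omega\frac{e^{-t'}\big(1-(1-e^{-t}+e^{-t'})^{n-1}\big)}{t'-t}\,dt\,dt'.$$

For fixed $t$, the numerator tends to $e^{-t}$ uniformly over the range $(\ln n)/n\le t'-t\le1/\ln n$. The integral over $t'$ is thus at least $(e^{-t}-o(1))\ln n$. Fatou's lemma, applied to the integral over $t\ge\varepsilon$, completes the proof. □

We now fix a dichotomy $(A,B)$ that satisfies (a) and has nonempty sides. Let $f(U)=1$ if $U$ contains a member of $A$, and $f(U)=0$ otherwise. Define $g$ from $B$ in the same way. These functions are monotone, with $f(\emptyset)=g(\emptyset)=0$ and $f(N)=g(N)=1$. Enlarging the dichotomy preserves (a) and does not decrease the weight it separates, so we may assume that

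$$A=\{U:f(U)=1,\ g(U)=0\},\qquad B=\{U:f(U)=0,\ g(U)=1\}.\tag{9}$$

From here on we use only (9), monotonicity and the stated values at $\emptyset$ and $N$.

Let $\tau$ be the first time at which at least one of $f(C_t)$ and $g(C_t)$ equals one, and let $\tau'$ be the first time at which both do. The chain meets at most one of $A$ and $B$, and does so during $[\tau,\tau')$. Put

$$a(t):=|\{i\notin C_t:C_t\cup\{i\}\in A\}|,\qquad b(t):=|\{i\notin C_t:C_t\cup\{i\}\in B\}|,$$

and define

$$X:=\begin{cases}\int_0^\tau a(t)\,dt&\text{if the chain meets }B,\\ \int_0^\tau b(t)\,dt&\text{if the chain meets }A,\\ 0&\text{otherwise.}\end{cases}\tag{10}$$

In the first two cases the integrand vanishes for $t\ge\tau$, so the integral may be extended to $\infty$. The variable $X$ is the accumulated rate at which the chain could have entered the side that it missed. The next lemma compares it with an exponential variable of mean $1/2$.

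**Lemma 5** *Let $F$ be continuously differentiable, concave and nondecreasing on $[0,\infty)$, with $F(0)=0$. Then*

$$\mathbb E F(X)\le\int_0^\infty2e^{-2s}F(s)\,ds.$$

*In particular, $\mathbb EX\le1/2$.*

*Proof* Let $G(x):=\int_0^\infty2e^{-2s}F(x+s)\,ds$ and $H:=G-F\ge0$, so that $G'=2H$. For $x\ge y\ge0$ define

$$\Phi(x,y):=F(x)+e^{y-x}H(x),$$

and extend $\Phi$ by symmetry. For $x\ge y$ we have $\partial_y\Phi=e^{y-x}H(x)=\Phi-F(x)$. Concavity gives $(1-e^{y-x})F'(x)\le(x-y)F'(x)\le F(x)-F(y)$, and so

$$\partial_x\Phi=(1-e^{y-x})F'(x)+e^{y-x}H(x)\le\Phi-F(y).$$

The two partial derivatives agree on the diagonal. Hence $\Phi$ is nonnegative and continuously differentiable, and for all $x,y\ge0$

$$F(y)\le\Phi-\partial_x\Phi,\qquad F(x)\le\Phi-\partial_y\Phi.\tag{11}$$

Let $U$ satisfy $f(U)=g(U)=0$, and start the chain at $U$ with fresh arrival times for the other elements. Consider a payoff of $F(x+\int_0^\tau a)$ if the chain meets $B$, of $F(y+\int_0^\tau b)$ if it meets $A$, and of zero otherwise. We prove by downward induction on $|U|$ that its expectation is at most $\Phi(x,y)$.

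Let $m=n-|U|\ge1$, let $a$ and $b$ be the two counts at $U$, and put $\phi(t):=\Phi(x+at,y+bt)$. Each of the $m$ remaining elements is the first to arrive, at time $t$, with density $e^{-mt}$. Of these elements, $a$ lead into $A$ and $b$ lead into $B$. Each of the others leads either to $f=g=1$, with payoff zero, or to $f=g=0$, with expected payoff at most $\phi(t)$ by induction. By (11), the expected payoff is at most

$$\int_0^\infty e^{-mt}\big(aF(y+bt)+bF(x+at)+(m-a-b)\phi(t)\big)\,dt\le\int_0^\infty e^{-mt}\big(m\phi(t)-\phi'(t)\big)\,dt=\phi(0).$$

The last step uses that $\phi$ grows at most linearly. Taking $U=\emptyset$ and $x=y=0$ gives $\mathbb EF(X)\le G(0)$. □

We need a second variable, which describes the chain just after $\tau$. If the chain meets $B$, let

$$P:=\{i:\ C_t\cup\{i\}\in A\text{ for some }t\text{ with }\max\{\varepsilon,\tau-\varepsilon^2\}\le t<\tau\}.$$

If it meets $A$, define $P$ with $B$ in place of $A$. Otherwise let $P:=\emptyset$. Put

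$$\ell:=\min\{\tau'-\tau,\varepsilon^2\},\qquad Y:=|P|\,\ell.$$

Both $X$ and $P$ are determined by the chain up to and including time $\tau$.

**Lemma 6** *Conditionally on the chain up to time $\tau$, the probability that $Y>s$ is at most $e^{-s}$ for every $s\ge0$. Furthermore, $\mathbb EY\le1/2+\varepsilon$.*

*Proof* For the first claim we may assume that $P\neq\emptyset$ and, by symmetry, that the chain meets $B$. Since $f(C_\tau)=0$, no element of $P$ has arrived by time $\tau$. The arrival of any one of them makes $f$ equal to one. Hence $\tau'-\tau$ is at most the waiting time for the first arrival from $P$. This time is conditionally exponential with rate $|P|$, which proves the claim.

For the second claim we reverse the chain. Let $\gamma:=1+2\varepsilon$. The contribution to $\mathbb EY$ from chains that meet $B$ is

$$\sum_{i\in N}\int_0^\infty\mathbb P\big(\text{the chain meets }B,\ i\in P,\ \tau\le t'<\tau+\ell\big)\,dt'.\tag{12}$$

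On the event in (12) we have $C_{t'}\in B$. The time $t$ that witnesses $i\in P$ satisfies $0<t'-t\le2\varepsilon^2\le2\varepsilon t$. Also $z_i>t'$, because $f(C_t\cup\{i\})=1$ and $f(C_{t'})=0$. Thus the event implies both $z_i>t'$ and

$$\mathcal E:\qquad C_{t'}\setminus\{i\}\in B,\ \text{ and }\ C_t\cup\{i\}\in A\text{ for some }t\in[t'/\gamma,t'].$$

The event $\mathcal E$ is independent of $z_i$, so the probability in (12) is at most $e^{-t'}\,\mathbb P(\mathcal E)$.

If $\mathcal E$ occurs and instead $z_i\le t'/\gamma$, then the chain meets $A$, $i\in C_{t'}$ and $C_{t'}\setminus\{i\}\in B$. By concavity of $1-e^{-t}$ we have $\mathbb P(z_i\le t'/\gamma)\ge(1-e^{-t'})/\gamma$. It follows that (12) is at most

$$\gamma\,\mathbb E\left[\mathbb 1_{\{\text{the chain meets }A\}}\int_0^\infty\big|\{i\in C_{t'}:C_{t'}\setminus\{i\}\in B\}\big|\,\frac{e^{-t'}}{1-e^{-t'}}\,dt'\right].\tag{13}$$

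Substitute $s=-\ln(1-e^{-t'})$, for which $|ds/dt'|$ is the fraction in (13). The variables $z_i^*:=-\ln(1-e^{-z_i})$ are again independent and exponential with mean one. Their chain satisfies $C_s^*=N\setminus C_{t'}$, except at finitely many times.

Let $A^*$ and $B^*$ consist of the complements of the members of $A$ and $B$. This dichotomy has the form (9), with $f^*(U)=1-g(N\setminus U)$ and $g^*(U)=1-f(N\setminus U)$. Let $X^*$ be the variable (10) for $(A^*,B^*)$ and $C^*$. The expression in brackets in (13) equals $X^*$ when $C^*$ meets $A^*$, and is zero otherwise. Adding the symmetric contribution and applying Lemma 5 gives $\mathbb EY\le\gamma\,\mathbb EX^*\le\gamma/2$. □

The two lemmas combine to bound the weight of a dichotomy.

**Lemma 7** *The ordered pairs separated by $(A,B)$ have total weight at most $(\frac32+\varepsilon)\ln\frac32$.*

*Proof* By (8), this weight is the expectation of

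$$W:=\sum_{i\in N}\iint_\Omega\mathbb 1_{\{i\notin C_{t'},\ (A,B)\text{ separates }C_t\cup\{i\}\text{ and }C_{t'}\}}\,\frac{dt\,dt'}{t'-t}.$$

Define

$$\psi(u,v):=\int_0^v\!\!\int_0^u\frac{dr\,ds}{r+s}=\int_0^v\ln(1+u/s)\,ds.$$

This function is nondecreasing, concave in $u$ and positively homogeneous of degree one. We first show that $W\le\psi(X,Y)$.

If the chain meets neither side, then $W=0$. Suppose by symmetry that it meets $B$. The indicator can be nonzero only if $C_{t'}\in B$ and $C_t\cup\{i\}\in A$, which forces $t<\tau\le t'<\tau'$. Since $(t,t')\in\Omega$, we then have $i\in P$ and $t'<\tau+\ell$. In particular $W=0$ if $P=\emptyset$.

Let $u_i$ be the measure of the set of $t<\tau$ with $C_t\cup\{i\}\in A$, so that $\sum_iu_i=X$. The kernel $1/(t'-t)$ increases with $t$, so term $i$ of $W$ is at most $\psi(u_i,\ell)$. For $P\ne\emptyset$ this gives

$$W\le\sum_{i\in P}\psi(u_i,\ell)\le|P|\,\psi(X/|P|,\ell)=\psi(X,Y).$$

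Let $\theta:=\ln\frac32$. For $s>0$, the quantity $\ln(1+X/s)-\theta$ is positive exactly when $s<2X$. Therefore

$$\psi(X,Y)\le\theta Y+\int_0^{2X}\mathbb 1_{\{Y>s\}}\big(\ln(1+X/s)-\theta\big)\,ds.$$

Conditioning on the chain up to time $\tau$ and applying Lemma 6, we obtain

$$\mathbb EW\le\theta\left(\tfrac12+\varepsilon\right)+\mathbb EF(X),\qquad F(x):=\int_0^{2x}e^{-s}\big(\ln(1+x/s)-\theta\big)\,ds.$$

Here $F(0)=0$, and

$$F'(x)=\int_0^{2x}\frac{e^{-s}}{x+s}\,ds=\int_0^2\frac{e^{-xr}}{1+r}\,dr$$

is positive and decreasing, and extends continuously to $x=0$. Lemma 5 and integration by parts give

$$\mathbb EF(X)\le\int_0^\infty e^{-2x}F'(x)\,dx=\int_0^2\frac{dr}{(1+r)(2+r)}=\ln\tfrac32,$$

which completes the proof. □

*Proof of Theorem 4* A scheme for $\{0,1\}^n$ separates every incomparable pair. Lemmas 4 and 7 therefore give

$$\liminf_{n\to\infty}\frac{\beta(n)}{n\ln n}\ge\frac{e^{-\varepsilon}}{(\frac32+\varepsilon)\ln\frac32}.$$

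Now let $\varepsilon$ tend to zero. □

We can now answer the question raised in Section 1.

**Corollary 1** *Let $D$ be the least depth of an independent branching scheme for a Kuhn triangulation of $[0,w]^n$ with $n\ge3$, and let $T=w^nn!$.*

(i) *There is an absolute constant $c$ such that $\log_2T\le D\le c\log_2T$.*

(ii) *As $n\to\infty$, $D\ge\log_2T+(0.139-o(1))\,n\log_2n$, uniformly in $w$ and in the triangulation.*

(iii) *Along any sequence of such triangulations with $T\to\infty$, we have $D/\log_2T\to1$ if and only if $\log w/\log n\to\infty$.*

*Proof* By Lemma 1 the triangulation is some $\mathcal K(h)$. Part (i) follows from Theorems 1 and 3, since $\log_2T=n\log_2w+\Theta(n\log n)$. Part (ii) follows from Theorems 1 and 4, since $\log_2n!\le n\log_2n$.

If $\log w/\log n\to\infty$, then Theorem 3 gives $D\le(1+o(1))\,n\log_2w$, so $D/\log_2T\to1$. Otherwise there is a subsequence on which $\log w\le c'\log n$ for a constant $c'$. On this subsequence $n\to\infty$ and $\log_2T\le(c'+1)\,n\log_2n$. Part (ii) then keeps $D/\log_2T$ bounded away from one. □

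## 6 Conclusions

Sorting and counting networks give ideal formulations for Kuhn triangulations in dimension $n\ge3$ whose numbers of binary variables and extra constraints are logarithmic in the number of simplices, uniformly in the dimension. Independence does carry a cost. For fixed $w$ and large $n$, every scheme uses over 13% more binary variables than the minimum $\lceil\log_2T\rceil$. This lower bound concerns formulations of the form (3), and does not apply to those with additional continuous variables.

Several questions remain. We have not determined the leading constant in $\beta(n)$, and we do not know whether a scheme for the cube can be smaller than every sorting network. The first undecided case is $\beta(5)\in\{8,9\}$. We also do not know whether the Freudenthal triangulation needs asymptotically more dichotomies than the Union Jack triangulation. Finally, we have not tested the formulations computationally, so the effect of the reductions in Table 1 on solve times remains to be measured.

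## References

1. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica **3**, 1–19 (1983)
2. Aspnes, J., Herlihy, M., Shavit, N.: Counting networks. J. ACM **41**, 1020–1048 (1994)
3. Batcher, K.E.: Sorting networks and their applications. In: Proc. AFIPS Spring Joint Computer Conference, pp. 307–314 (1968)
4. Beale, E.M.L., Tomlin, J.A.: Special facilities in a general mathematical programming system for non-convex problems using ordered sets of variables. In: Lawrence, J. (ed.) OR 69, pp. 447–454. Tavistock (1970)
5. Dobrovoczki, P., Kis, T.: Optimization techniques for modeling with piecewise-linear functions. arXiv:2503.10405 (2025)
6. Gerbner, D., Lemons, N., Palmer, C., Patkós, B., Szécsi, V.: Cross-Sperner families. Studia Sci. Math. Hungar. **49**, 44–51 (2012)
7. Goemans, M.X.: Smallest compact formulation for the permutahedron. Math. Program. **153**, 5–11 (2015)
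8. Høyer, P., Neerbek, J., Shi, Y.: Quantum complexities of ordered searching, sorting, and element distinctness. Algorithmica **34**, 429–448 (2002)
9. Huchette, J., Vielma, J.P.: A combinatorial approach for small and strong formulations of disjunctive constraints. Math. Oper. Res. **44**, 793–820 (2019)
10. Huchette, J., Vielma, J.P.: Nonconvex piecewise linear functions: advanced formulations and simple modeling tools. Oper. Res. **71**, 1835–1856 (2023)
11. Kahale, N., Leighton, T., Ma, Y., Plaxton, C.G., Suel, T., Szemerédi, E.: Lower bounds for sorting networks. In: Proc. 27th ACM STOC, pp. 437–446 (1995)
12. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: Proc. IPCO 2011. arXiv:1011.3597
13. Klugerman, M., Plaxton, C.G.: Small-depth counting networks. In: Proc. 24th ACM STOC, pp. 417–428 (1992)
14. Knuth, D.E.: The Art of Computer Programming, vol. 3, 2nd edn. Addison-Wesley (1998)
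15. Kuhn, H.W.: Some combinatorial lemmas in topology. IBM J. Res. Dev. **4**, 518–524 (1960)
16. Qu, Y., Lee, J.: On the facets of the Cayley polytope of Stanley's triangulation. arXiv:2610.35668 (2026)
17. Todd, M.J.: Union Jack triangulations. In: Karamardian, S. (ed.) Fixed Points: Algorithms and Applications, pp. 315–336. Academic Press (1977)
18. Van Voorhis, D.C.: An improved lower bound for sorting networks. IEEE Trans. Comput. **C-21**, 612–613 (1972)
19. Vielma, J.P., Ahmed, S., Nemhauser, G.L.: Mixed-integer models for nonseparable piecewise-linear optimization: unifying framework and extensions. Oper. Res. **58**, 303–315 (2010)
20. Vielma, J.P., Nemhauser, G.L.: Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. Math. Program. **128**, 49–72 (2011)
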